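\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\defeq}{\triangleq}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gap}{Gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{An Elementary Proof of the Schwartz--Vontobel Bounds on the
Size of Permutation Balls in the Infinity Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider balls of radius $\rho\cdot(n-1)$ in $S_n$ under the infinity
metric, where $\rho\in(0,1)$ is fixed and $n\to\infty$. Schwartz and Vontobel
found lower bounds on their size that are asymptotically within $0.029$ bits
per symbol of the known upper bound. We give a short proof of these asymptotic
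bounds, with the same constants, for every such $\rho$. The law of large
numbers takes the place of the Van der Waerden and Sinkhorn theorems, and one
integral identity takes the place of the matrix calculations behind the harder
bound. The same method shows that this bound is tight up to a factor
$e^{o(n)}$ when $\frac12\le\rho<1$.
\end{abstract}

\begin{IEEEkeywords}
Asymptotic gap, infinity metric, permutation, permuton, rank modulation,
typical set.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{T}{he} number of points in a ball governs the basic packing and
covering bounds for codes in a metric space. For codes made of permutations,
interest in this number comes largely from rank modulation \cite{JMSB}, which
stores data in the relative order of the charge levels of $n$ memory cells.
When noise can move each rank only a limited distance, the appropriate metric
is the infinity metric. Both error-correcting codes \cite{TS,KLTT} and
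covering codes \cite{FSB} have been studied in it.

For a radius proportional to $n$, upper bounds on the ball size were given in
\cite{K08,TS}, and lower bounds in \cite{K11,FSB,GY}. Schwartz and Vontobel
\cite{SV} then obtained two lower bounds, $\varphi_2$ and $\varphi_3$, that
nearly meet the upper bound. Theirs is the only proof of these bounds that we
know of. It first bounds a permanent by the entropy of a doubly-stochastic
matrix, using Sinkhorn's scaling theorem \cite{Sin} and the solution of Van
der Waerden's conjecture \cite{Ego,Fal}. It then analyzes four families of
matrices. The two families behind $\varphi_3$ depend on roots of polynomials
of growing degree, and their analysis occupies Appendices E--J of \cite{SV}.

Our aim is to simplify both stages. In the first, we sort $n$ random points of
the unit square and apply the law of large numbers. This leaves us with
densities in place of matrices, so there are no polynomial roots to
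approximate. In the second, we describe the density behind $\varphi_3$ by a
single formula for all radii and integrate it once. The resulting identity
gives the marginals, and its derivative gives the entropy.

Two ingredients are borrowed. Sorting random points is the usual way to sample
from a permutation limit, or permuton \cite{HKMRS}. Our
Theorem~\ref{th:sample} is a version, for bounded displacement, of the lower
bound in the large deviation principle for permutations
\cite{Tra,Muk,KKRW,BDMW}. We prove it directly, by the standard typical-set
argument. Also, our densities are the scaling limits of the matrices in
\cite{SV}. The contribution here is their unified description and the short
analysis that it permits. No lemma of \cite{SV} is used.

Section~\ref{sec:not} fixes notation, and Section~\ref{sec:res} states the
results. Section~\ref{sec:known} recalls where the upper bound comes from.
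Section~\ref{sec:low} proves the lower bounds, and Section~\ref{sec:conc}
closes with some remarks. The appendices compute the gaps and prove tightness
for $\rho\ge\frac12$.

\section{Notation}
\label{sec:not}

Let $S_n$ be the set of permutations of $\{1,\dots,n\}$, $n\ge2$, with the
metric $d(f,g)\defeq\max_i|f(i)-g(i)|$. Since $d(fh,gh)=d(f,g)$, all balls of
a given radius have the same size. We therefore consider only
\[
  B_{\rho,n}\defeq
  \{f\in S_n : |f(i)-i|\le\rho\cdot(n-1)\text{ for all }i\}.
\]
The \emph{normalized radius} $\rho\in(0,1)$ is fixed, and $o(n)$ terms may
depend on it. We write
\[
  a\defeq\min\{\rho,1-\rho\},\qquad
  b\defeq\max\{2\rho-1,0\},\qquad
  w\defeq 2a+b=\min\{2\rho,1\}.
\]

\begin{definition}
The \emph{band} is $A_\rho\defeq\{(x,y)\in[0,1]^2:|x-y|\le\rho\}$, and its
\emph{row} at $x$ is $A_\rho(x)\defeq\{y:(x,y)\in A_\rho\}$. For
$x\in[0,1]$, let $p(x)$ be the point of $[a,1-a]$ nearest to $x$, and set
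\[
  s(x)\defeq|x-p(x)|,\qquad
  J_x\defeq
  \begin{cases}
    \{p(x)\} & \rho\le\frac12,\\
    [a,1-a]  & \rho>\frac12.
  \end{cases}
\]
\end{definition}

Note that $0\le s(x)\le a$, and that $J_x$ is an interval of length $b$.

\begin{lemma}
\label{lem:row}
The row $A_\rho(x)$ is the interval $J_x$ extended by $a$ on one side and by
$a-s(x)$ on the other. In particular, its length is $w-s(x)$.
\end{lemma}

\begin{IEEEproof}
If $a\le x\le1-a$, then $s(x)=0$, and the row is $[x-a,x+a]$ for
$\rho\le\frac12$ and $[0,1]$ otherwise. If $x<a$, then $J_x=[a,\rho]$, and the
row is $[0,\rho+x]$ with $x=a-s(x)$. The case $x>1-a$ is the mirror image.
\end{IEEEproof}

A \emph{doubly-stochastic density} is a bounded measurable function $q\ge0$
on $[0,1]^2$ whose integral over every horizontal and every vertical line is
$1$. With $0\ln0\defeq0$, we set
\[
  D(q)\defeq\int_0^1\!\!\int_0^1 q(x,y)\ln q(x,y)\,dy\,dx.
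\]

A \emph{configuration} is a list $z=((x_1,y_1),\dots,(x_n,y_n))$ of points of
$[0,1]^2$. We ignore the null set on which two coordinates coincide. Let
$\rk(x_k)$ be the rank of $x_k$ among $x_1,\dots,x_n$ in increasing order, and
define $\rk(y_k)$ likewise. Then $z$ induces the permutation
$f_z:\rk(x_k)\mapsto\rk(y_k)$. We call $z$ \emph{$\eps$-regular} if
\[
  \Big|\frac{\rk(x_k)}{n-1}-x_k\Big|\le\eps
  \quad\text{and}\quad
  \Big|\frac{\rk(y_k)}{n-1}-y_k\Big|\le\eps
  \quad\text{for all }k.
\]
Three basic facts about configurations will be needed.
\begin{itemize}
\item (F1) Each $f\in S_n$ is induced by a set of configurations of volume
  $1/n!$. Indeed, the $n!$ rearrangements of $y_1,\dots,y_n$ preserve volume
  and induce every permutation exactly once.
\item (F2) In an $\eps$-regular configuration,
  $|\rk(x_k)-\rk(y_k)|/(n-1)$ and $|x_k-y_k|$ differ by at most $2\eps$. This
  is the triangle inequality.
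\item (F3) Fix $\eps>0$ and a doubly-stochastic density. Then $n$ independent
  points with this density form an $\eps$-regular configuration with
  probability tending to $1$. Indeed, the $x_k$ are independent and uniform.
  By the Glivenko--Cantelli form of the law of large numbers, their empirical
  distribution function $F_n$ satisfies $\sup_{x\in[0,1]}|F_n(x)-x|\to0$ in
  probability, and $\rk(x_k)=nF_n(x_k)$. The same holds for the $y_k$.
\end{itemize}

\section{Results}
\label{sec:res}

We write each bound in the form $n!\,e^{-nE+o(n)}$. By Stirling's formula, its
binary logarithm is $n\log_2n-n(1+E)\log_2e+o(n)$, which is the form used in
\cite{SV}.

\subsection{Upper and Lower Bounds}

The benchmark is the following known upper bound.

\begin{theorem}[\cite{K08,TS}]
\label{th:up}
For fixed $0<\rho<1$ we have
$|B_{\rho,n}|\le\Phi_1(\rho,n)=n!\,e^{-nE_1(\rho)+o(n)}$, where
\[
  E_1(\rho)\defeq
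  \begin{cases}
    2\rho(1-\ln2)-\ln(2\rho) & 0<\rho\le\frac12,\\
    2(1-\rho)+2\rho\ln\rho   & \frac12\le\rho<1.
  \end{cases}
\]
\end{theorem}

The function
\[
  \psi(t)\defeq e^{at}+bt-2
\]
increases strictly from $-1$ to $\infty$ on $t\ge0$. It thus has a unique
positive root $\lambda=\lambda(\rho)$, which is continuous in $\rho$. For
$\rho\le\frac12$ the root is $\lambda=(\ln2)/\rho$. The main theorem, which
combines Theorems 13, 16, and 21 of \cite{SV}, reads as follows.

\begin{theorem}[Schwartz and Vontobel]
\label{th:main}
For fixed $0<\rho<1$ and $i\in\{2,3\}$ we have
$|B_{\rho,n}|\ge\varphi_i(\rho,n)=n!\,e^{-nE_i(\rho)+o(n)}$, where
\begin{align*}
  E_2(\rho)&\defeq
  \begin{cases}
    \rho\ln2-\ln(2\rho) & 0<\rho\le\frac12,\\
    2(1-\rho)^2\ln2     & \frac12\le\rho<1,
  \end{cases}\\
  E_3(\rho)&\defeq
  \begin{cases}
    \ln\lambda-(1-2\rho)(1-\ln2)        & 0<\rho\le\frac12,\\
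    \ln\lambda-\lambda(1-\rho)(2\rho-1) & \frac12\le\rho<1.
  \end{cases}
\end{align*}
\end{theorem}

\subsection{Gap Between the Bounds}

As in \cite{SV}, an upper bound $\Phi$ and a lower bound $\varphi$ are
compared through
\[
  \gap^{\Phi}_{\varphi}(\rho)\defeq
  \limsup_{n\to\infty}\frac1n\log_2\frac{\Phi(\rho,n)}{\varphi(\rho,n)}.
\]
The two theorems above yield Theorems 6 and 7 of \cite{SV}, together with the
numerical estimate announced there. Here $W$ is the Lambert function, the
inverse of $v\mapsto ve^v$ on $[0,\infty)$.

\begin{theorem}[Schwartz and Vontobel]
\label{th:gap}
We have
\begin{align*}
  \gap^{\Phi_1}_{\varphi_2}(\rho)&=
  \begin{cases}
    (3-2\log_2e)\rho & 0<\rho\le\frac12,\\
    2(1-\rho)(1-\rho-\log_2e)-2\rho\log_2\rho & \frac12\le\rho<1,
  \end{cases}\\
  \gap^{\Phi_1}_{\varphi_3}(\rho)&=
  \begin{cases}
    \log_2\frac{4}{e\log_2e} & 0<\rho\le\frac12,\\[1mm]
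    \log_2\frac{\hat t}{(1-\rho)\log_2e}-\hat t(2\rho-1)
      -2(1-\rho)\log_2e-2\rho\log_2\rho & \frac12<\rho<1,
  \end{cases}
\end{align*}
where
\[
  \hat t\defeq\log_2(e)\cdot\left(\frac{2(1-\rho)}{2\rho-1}
  -W\!\left(\frac{1-\rho}{2\rho-1}\exp\frac{2(1-\rho)}{2\rho-1}\right)\right).
\]
Moreover, $\gap^{\Phi_1}_{\varphi_3}(\rho)\le\log_2\frac{4}{e\log_2e}<0.029$
for all $0<\rho<1$.
\end{theorem}

The comparison is carried out in Appendix~\ref{app:gap}. As a by-product,
Appendix~\ref{app:tight} shows that for $\rho\ge\frac12$ the gap between
$\Phi_1$ and $\varphi_3$ is due entirely to $\Phi_1$.

\begin{theorem}
\label{th:tight}
For fixed $\frac12\le\rho<1$ we have
$|B_{\rho,n}|=n!\,e^{-nE_3(\rho)+o(n)}$.
\end{theorem}

\section{Analysis of the Known Upper Bound}
\label{sec:known}

The upper bound plays no part in the proof of Theorem~\ref{th:main}. We recall
its derivation because the gaps refer to it.

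\begin{IEEEproof}[Proof of Theorem~\ref{th:up}]
Bregman's theorem \cite{Bre} states that a square $0/1$ matrix with positive
row sums $m_1,\dots,m_n$ has permanent at most $\prod_i(m_i!)^{1/m_i}$. The
matrix with ones where $|i-j|\le\rho(n-1)$ has permanent $|B_{\rho,n}|$, and
$\Phi_1$ is Bregman's bound for it. By Lemma~\ref{lem:row},
$m_i=n(w-s(i/n))+O(1)$, where $w-s\ge w-a=\rho$. Stirling's formula now gives
\[
  \lim_{n\to\infty}\frac1n\ln\frac{\Phi_1(\rho,n)}{n!}
  =\int_0^1\ln(w-s(x))\,dx
  =(1-2a)\ln w+2\int_\rho^w\ln t\,dt=-E_1(\rho).
\]
\end{IEEEproof}

\section{Proof of the Lower Bounds}
\label{sec:low}

Both lower bounds come from the next theorem. The idea is that random points
in the band typically induce a permutation in a slightly larger ball, and a
typical set cannot have small volume.

\begin{theorem}
\label{th:sample}
Let $0<\sigma<\rho<1$, and let $q$ be a doubly-stochastic density that
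vanishes outside $A_\sigma$. Then
\[
  \liminf_{n\to\infty}\frac1n\ln\frac{|B_{\rho,n}|}{n!}\ge-D(q).
\]
\end{theorem}

\begin{IEEEproof}
Fix $0<\eps\le(\rho-\sigma)/2$, and let $T$ be the set of $\eps$-regular
configurations with
\[
  0<\prod_{k=1}^n q(x_k,y_k)\le e^{n(D(q)+\eps)}.
\]
Draw $n$ independent points with density $q$. The variables $\ln q(x_k,y_k)$
are integrable, since $q\ln q$ is bounded, and they have mean $D(q)$. Hence
$\Pr(T)\to1$, by the law of large numbers and (F3). If $z\in T$, then all
points of $z$ lie in $A_\sigma$, so $f_z\in B_{\rho,n}$ by (F2). Thus
$\vol(T)\le|B_{\rho,n}|/n!$ by (F1). For large $n$ we get
\[
  \frac12\le\Pr(T)=\int_T\prod_{k=1}^n q(x_k,y_k)\,dz
  \le e^{n(D(q)+\eps)}\cdot\frac{|B_{\rho,n}|}{n!}.
\]
Take logarithms, divide by $n$, and let $n\to\infty$ and then $\eps\to0$.
\end{IEEEproof}

It remains to exhibit densities on the band with $D(q)=E_2$ and $D(q)=E_3$.

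\subsection{First Class of Densities}

The first density makes up for the short rows by counting two corners twice.
Its matrix versions go back to \cite{K11,FSB}.

\begin{definition}
Let $\Delta$ be the part of $[0,1]^2$ where $x+y<a$ or $x+y>2-a$. Since
$a\le\rho$, it lies in $A_\rho$. Define $q_2$ to be $2/w$ on $\Delta$, $1/w$
on $A_\rho\setminus\Delta$, and $0$ elsewhere.
\end{definition}

\begin{lemma}
\label{lem:q2}
For $0<\rho<1$, the function $q_2$ is a doubly-stochastic density, and
$D(q_2)=E_2(\rho)$.
\end{lemma}

\begin{IEEEproof}
The row at $x$ has length $w-s(x)$ and meets $\Delta$ in length $s(x)$, so
$q_2$ integrates to $1$ over it. Columns follow by symmetry. As $\Delta$ has
area $a^2$, we get $D(q_2)=-\ln w+(2a^2/w)\ln2=E_2(\rho)$.
\end{IEEEproof}

\subsection{Second Class of Densities}

Along each row, the second density is constant on $J_x$ and grows
exponentially away from it.

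\begin{definition}
Define $q_3\defeq\lambda e^{\lambda\ell}$ on $A_\rho$, and $q_3\defeq0$
elsewhere, where
\[
  \ell(x,y)\defeq s(x)-a+\dist(y,J_x).
\]
\end{definition}

This one formula gives the scaling limit of the matrices in both Definition 14
and Definition 17 of \cite{SV}.

\begin{lemma}
\label{lem:q3}
For $0<\rho<1$, the function $q_3$ is a doubly-stochastic density, and
$D(q_3)=E_3(\rho)$.
\end{lemma}

\begin{IEEEproof}
The function $\ell$ is symmetric. Indeed, $\ell(x,y)+a$ equals $s(x)+s(y)$ for
$\rho>\frac12$. For $\rho\le\frac12$ it equals $s(x)+|p(x)-p(y)|+s(y)$,
because $p(y)$ lies between $p(x)$ and $y$.

Let $t>0$. Integrating over the three pieces of the row in
Lemma~\ref{lem:row} gives
\begin{align}
  \int_{A_\rho(x)}te^{t\ell(x,y)}\,dy
  &=e^{t(s(x)-a)}\Big[(e^{ta}-1)+tb+\big(e^{t(a-s(x))}-1\big)\Big]\nonumber\\
  &=1+e^{t(s(x)-a)}\,\psi(t).
  \label{eq:key}
\end{align}
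At $t=\lambda$ the right-hand side is $1$. Together with the symmetry of
$\ell$, this shows that $q_3$ is doubly stochastic.

Differentiating \eqref{eq:key} at $t=\lambda$ gives
\[
  \frac1\lambda+\int_{A_\rho(x)}\ell\,q_3\,dy
  =e^{\lambda(s(x)-a)}\,\psi'(\lambda).
\]
We multiply by $\lambda$, integrate over $x$, and use
$\ln q_3=\ln\lambda+\lambda\ell$ on $A_\rho$. The result is
\[
  D(q_3)=\ln\lambda-1+K\psi'(\lambda),\qquad
  K\defeq\int_0^1\lambda e^{\lambda(s(x)-a)}\,dx
   =2-e^{-\lambda a}\big(2-\lambda(1-2a)\big).
\]
If $\rho\le\frac12$, then $e^{\lambda a}=2$, so $K=1+\lambda(1-2\rho)/2$ and
$\psi'(\lambda)=2\rho$. Hence $K\psi'(\lambda)=2\rho+(1-2\rho)\ln2$. If
$\rho>\frac12$, then $1-2a=b$ and $e^{\lambda a}=2-\lambda b$, so $K=1$ and
\begin{equation}
  \psi'(\lambda)=a(2-\lambda b)+b=1-\lambda ab.
  \label{eq:slope}
\end{equation}
In both cases $D(q_3)=E_3(\rho)$.
\end{IEEEproof}

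\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
Let $i\in\{2,3\}$ and $0<\sigma<\rho$, and construct $q_i$ for the normalized
radius $\sigma$. Theorem~\ref{th:sample} and Lemmas~\ref{lem:q2}
and~\ref{lem:q3} give
$\liminf_n\frac1n\ln(|B_{\rho,n}|/n!)\ge-E_i(\sigma)$. Since $E_i$ is
continuous, letting $\sigma\uparrow\rho$ finishes the proof.
\end{IEEEproof}

\section{Conclusion and Outlook}
\label{sec:conc}

\subsection{Implications}

The asymptotic ball-packing and covering bounds of \cite{SV} use the ball size
only through $\varphi_2$ and $\varphi_3$. They are therefore also independent
of the Van der Waerden and Sinkhorn theorems. Our argument is asymptotic from
the start, and it does not reproduce the finite-$n$ inequalities that serve as
intermediate steps in \cite{SV}, such as Theorem 10 and Lemma 19 there.

Theorem~\ref{th:tight} is what the large deviation principle leads one to
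expect, given the observation in \cite{SV} that the matrix used there for
$\rho>\frac12$ has maximal entropy. When the radius is exactly $n/2$, the ball
size is a poly-Bernoulli number (see \cite{BH}), and finer asymptotics are
known \cite{KLM}.

\subsection{Open Problems}

We have not determined the exact exponent for $\rho<\frac12$. The proof of
Theorem~\ref{th:tight} needs a density of the form $u(x)u(y)$ on the band, and
$q_3$ is not of this form in that range. Finding such a density explicitly is
the continuous counterpart of the first open problem in \cite{SV}.

\appendices

\section{Proof of Theorem~\ref{th:gap}}
\label{app:gap}

By Theorems~\ref{th:up} and~\ref{th:main},
$\gap^{\Phi_1}_{\varphi_i}=(E_i-E_1)\log_2e$. This gives the first three
formulas directly. It gives the fourth once we know that
$\hat t=\lambda a\log_2e$ for $\rho>\frac12$. To see this, put
$v\defeq(a/b)e^{\lambda a}$. The equation $\psi(\lambda)=0$ says that
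$v=2a/b-\lambda a$. Hence $ve^v=(a/b)e^{2a/b}$, and so
$\lambda a=2a/b-W\big((a/b)e^{2a/b}\big)$, as required.

We have $\log_2\frac{4}{e\log_2e}=0.0285\ldots$, and $E_3-E_1$ is continuous.
For the last claim it thus suffices to show that $E_3-E_1$ is non-increasing
on $(\frac12,1)$, where $a=1-\rho$ and $b=2\rho-1$. Implicit differentiation
of $\psi(\lambda)=0$ with respect to $\rho$, together with \eqref{eq:slope},
gives
\[
  (1-\lambda ab)\frac{d\lambda}{d\rho}
  =\lambda(e^{\lambda a}-2)=-\lambda^2b.
\]
Since $E_3=\ln\lambda-\lambda ab$, it follows that
$dE_3/d\rho=-\lambda b-\lambda(2a-b)=-2\lambda a$. Also
$dE_1/d\rho=2\ln\rho$, so
\[
  \frac{d}{d\rho}(E_3-E_1)=-2\ln\big(\rho e^{\lambda a}\big).
\]
This is at most $0$, because
\[
  \rho e^{\lambda a}=ae^{\lambda a}+be^{\lambda a}
  \ge a(2-\lambda b)+b(1+\lambda a)=2a+b=1.
\]

\section{Proof of Theorem~\ref{th:tight}}
\label{app:tight}

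By Theorem~\ref{th:main}, only the upper bound is needed. Fix $\rho<\sigma<1$
and $0<\eps\le(\sigma-\rho)/2$, and take $a$, $s$, $\lambda$, and $q_3$ for
the normalized radius $\sigma$. As $\sigma>\frac12$, on $A_\sigma$ we have
$q_3(x,y)=u(x)u(y)$, where $u(x)\defeq\sqrt\lambda\,e^{\lambda(s(x)-a/2)}$.
The marginals of $q_3$ are uniform, so
$E_3(\sigma)=D(q_3)=2\int_0^1\ln u(x)\,dx$.

Let $T$ be the set of $\eps$-regular configurations with
\[
  \prod_{k=1}^n u(x_k)u(y_k)\ge e^{n(E_3(\sigma)-\eps)}.
\]
The law of large numbers and (F3), applied to uniform points of the square,
give $\vol(T)\to1$. Rearranging $y_1,\dots,y_n$ maps $T$ onto itself. By the
argument for (F1), the set $T'\defeq\{z\in T:f_z\in B_{\rho,n}\}$ therefore
has volume $\vol(T)\,|B_{\rho,n}|/n!$. By (F2), all points of a configuration
in $T'$ lie in $A_\sigma$. Hence
\[
  1\ge\int_{T'}\prod_{k=1}^n q_3(x_k,y_k)\,dz
  \ge e^{n(E_3(\sigma)-\eps)}\cdot\vol(T)\cdot\frac{|B_{\rho,n}|}{n!}.
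\]
Thus $\limsup_n\frac1n\ln(|B_{\rho,n}|/n!)\le-E_3(\sigma)+\eps$. Let
$\eps\to0$ and then $\sigma\downarrow\rho$.

\end{document}
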